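\documentclass[11pt]{article}

\usepackage{times}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\lar}{\leftarrow}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\at}{\mathit{At}}
\newcommand{\cc}{\mathit{CC}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pw}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\res}{{\upharpoonright}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\par\noindent Proof: }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sharp Forms of the Continuity Criterion\\ for Finite Support Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marek and Remmel proved that a normal program $P$ over countably many atoms
has finite reduced defining equations (is an FSP-program) exactly when its
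Gelfond-Lifschitz operator $\GL_P$ is continuous along increasing sequences.
We extend this criterion and determine its limits. Over any set of atoms, and
for clauses with a monotone premise and an arbitrary guard, finiteness of the
equations is equivalent to sequential continuity of $\GL_P$, provided that the
domain of each constraint is smaller than every measurable cardinal. This
bound is optimal. For finite domains and antimonotone guards, increasing
sequences suffice. The increasing sequences recursive in an oracle $Z$ suffice
for all recursively enumerable programs of that kind if and only if $Z$ is PA
over $\emptyset'$. Over a countably infinite set of atoms, a program with
antimonotone guards has the stable models of some normal FSP-program if and
only if $\GL_P$ is continuous along convergent sequences of stable models. We
also correct and complete the criterion for cardinality constraints.
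\end{abstract}

\section{Introduction}\label{intro}

The stable models of a logic program \cite{gl88} can be described in classical
logic by listing, for each atom, the conditions under which it has a proof.
This idea underlies the fixpoint completion of Dung and Kanchanasut
\cite{dk89} and the proof schemes of Marek, Nerode and Remmel \cite{mnr92}.
For an infinite program the resulting {\em defining equations} may be
infinite. Programs whose equations can all be made finite are called {\em
finite support programs}, or FSP-programs. Cenzer, Marek and Remmel
\cite{cmr13} related their stable models to paths through finitely branching
trees and studied the associated index sets. On the topological side, Seda
\cite{se95} characterized continuity of the one-step operator, Hitzler
\cite{hi04} transferred that characterization to the Gelfond-Lifschitz
operator $\GL_P$, and Ferry \cite{fe95} described the stable model classes of
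arbitrary normal programs.

Marek and Remmel \cite{mr08,mr09} connected these two lines of work. Their main
theorem \cite[Proposition 4.6]{mr09} says that a normal program $P$ over a
countable set of atoms is an FSP-program if and only if
\begin{equation}\label{uhc}
\GL_P\Big(\bigcup_{n\in N}X_n\Big)=\bigcap_{n\in N}\GL_P(X_n)
\end{equation}
for all increasing sequences $\la X_n\ra_{n\in N}$. For programs with
cardinality constraints they stated one implication only. They set aside
constraints in heads, which destroy the antimonotonicity of $\GL_P$.

In this paper we strengthen their theorem in two ways. We enlarge the class of
programs, and we shrink the class of sequences along which continuity has to be
checked.

Several of our tools come from elsewhere. The study of sequential continuity on
large Cantor cubes, and its connection with measurable cardinals, is due to
Mazur \cite{ma52}, Antonovskii and Chudnovsky \cite{ac76}, and Chudnovsky
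\cite{ch78}. The purely topological Propositions \ref{p.cont} and \ref{p.ult}
belong to that theory. We prove them in the form we need and claim no priority
for them. Our lower bound for oracles rests on the phenomenon that also
determines the strength of the Bolzano-Weierstrass theorem \cite{kr11,bgm12}.
The separation step in Proposition \ref{p.anti} is the usual compactness
argument for Priestley spaces \cite{pr70}.

\subsection{Contributions of the paper}

Our clauses have a monotone constraint as premise and an arbitrary constraint
as guard; see Section \ref{prelim}. We prove the following.
\begin{enumerate}
\item Let the set of atoms be arbitrary, and let the domain of each constraint
in $P$ be smaller than every measurable cardinal. Then $P$ is an FSP-program if
and only if $\GL_P$ is sequentially continuous. If the domains are finite and
the guards antimonotone, this is equivalent to (\ref{uhc}), and also to the
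absence of infinite minimal blocking sets (Proposition \ref{p.main}). The bound
on the domains cannot be raised (Proposition \ref{p.meas}).
\item For recursively enumerable programs with finite domains and antimonotone
guards, it is enough to check (\ref{uhc}) on the sequences recursive in any one
oracle that is PA over $\emptyset'$. A single finite normal predicate program
shows that no other oracle is enough (Proposition \ref{p.pa}). For minimal
blocking sets the exact bound is $\emptyset''$ (Proposition \ref{p.jump}).
\item Over an infinite set of atoms, the stable model classes of normal
FSP-programs are exactly the closed antichains (Proposition \ref{p.anti}).
Hence, for antimonotone guards and a countably infinite set of atoms,
continuity along sequences of stable models characterizes the programs that
are equivalent to a normal FSP-program (Proposition \ref{p.stab}).
\item For programs with finite cardinality constraints and atomic heads we
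obtain a full equivalence (Proposition \ref{p.cc}). The finiteness condition
proposed for them in \cite{mr09} turns out to be neither sufficient nor
necessary for (\ref{uhc}).
\end{enumerate}

\section{Preliminaries}\label{prelim}

We work in ZFC. Unless stated otherwise, $\at$ is an arbitrary set of atoms.
We write $N$ for the natural numbers and $\sd$ for symmetric difference.

A {\em constraint} (cf.\ \cite{mr04}) is a pair $A=(D,\mathcal{C})$ with
$D\subseteq\at$ and $\mathcal{C}\subseteq\pw(D)$. Its {\em domain} $\dom(A)$ is
$D$, and $M\models A$ means $M\cap D\in\mathcal{C}$. A constraint is {\em
monotone} if its satisfaction passes to supersets, and {\em antimonotone} if it
passes to subsets. Borrowing the notation of \cite{mr11}, we let a {\em clause}
be an expression
\[
p\lar B:G,
\]
where the {\em head} $p$ is an atom, the {\em premise} $B$ is a monotone
constraint, and the {\em guard} $G$ is any constraint. A {\em program} is a set
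of clauses. For a program $P$ and $M\subseteq\at$, the operator
\[
T_{P,M}(I)=\{p:\ \mbox{$I\models B$ and $M\models G$ for some clause
$p\lar B:G$ of $P$}\}
\]
is monotone. Its least fixed point is $\GL_P(M)$, and $M$ is a {\em stable
model} of $P$ if $\GL_P(M)=M$.

A normal clause $p\lar q_1,\ldots,q_m,\neg r_1,\ldots,\neg r_n$ has premise
$\bigwedge_i q_i$ and guard $\bigwedge_j\neg r_j$. For normal programs, $\GL_P$
is thus the operator of \cite{gl88}. We abbreviate $\bigwedge_{r\in U}\neg r$
to $\neg U$.

A set $D$ is {\em small} if every countably complete ultrafilter on $D$ is
principal. This holds exactly when $|D|$ is less than every measurable cardinal
\cite[Chapter 10]{je03}. In particular, sets of size at most the continuum are
small, and if there are no measurable cardinals then all sets are small. We
call a program {\em small} if all its premises and guards have small domains,
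and {\em finite-domain} if these domains are all finite. We call it {\em
antimonotone} if all its guards are antimonotone. In that case $\GL_P$ reverses
inclusions, so the stable models form an antichain under inclusion. Normal
programs are finite-domain and antimonotone.

We give $\pw(\at)$ the product topology. It is compact, and its closed sets are
the model classes of sets of finite propositional formulas. A sequence $X_n$
converges to $X$, written $X_n\to X$, if each atom lies in $X_n\sd X$ for only
finitely many $n$. A map is {\em sequentially continuous} if it preserves
limits of sequences. Following \cite{mr09}, an antimonotone operator is {\em
upper-half continuous} if it preserves limits of increasing sequences, and {\em
lower-half continuous} if it preserves limits of decreasing sequences. For
$\GL_P$, the first of these properties is (\ref{uhc}).

\section{Proof schemes and finite defining equations}\label{schemes}

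Since premises may be infinite, we allow proof schemes of transfinite length.
A {\em $P$-proof scheme} is a sequence
$S=\la\la C_\alpha,p_\alpha\ra\ra_{\alpha\le\lambda}$, where $C_\alpha$ is a
clause of $P$ with head $p_\alpha$ whose premise is satisfied by
$\{p_\beta:\beta<\alpha\}$. Its {\em conclusion} is $p_\lambda$. Let $\phi_S$
be the conjunction of the guards of the clauses $C_\alpha$. A set $M$ {\em
admits} $S$ if $M\models\phi_S$. The next fact extends
\cite[Proposition 4.3]{mr09}.

\begin{proposition}\label{p.gl}
For every program $P$, we have $p\in\GL_P(M)$ if and only if $M$ admits a
$P$-proof scheme with conclusion $p$. If $P$ is finite-domain, the scheme can
be taken to be finite.
\end{proposition}
\begin{proof}
If $M$ admits $S$, then every $p_\alpha$ is in $\GL_P(M)$, by induction on
$\alpha$. Conversely, build a sequence by transfinite recursion. As long as
possible, append a clause whose guard holds in $M$, whose premise is satisfied
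by the heads already listed, and whose head is new. The final set $I$ of heads
satisfies $T_{P,M}(I)\subseteq I$, so $\GL_P(M)\subseteq I$. Cut the sequence
at $p$.

If $P$ is finite-domain, the set of conclusions of finite schemes admitted by
$M$ is closed under $T_{P,M}$, because finitely many such schemes can be
concatenated. This set therefore includes $\GL_P(M)$.
\end{proof}

The {\em defining equation} of $p$ is $p\Leftrightarrow\bigvee_S\phi_S$, where
$S$ ranges over the schemes with conclusion $p$. By Proposition \ref{p.gl}, the
stable models of $P$ are the models of these equations. We say that $p$ has a
{\em finite equation} if the right-hand side is equivalent to a finite
propositional formula. In other words, there is a finite set $K$ such that the
truth of $p\in\GL_P(M)$ depends only on $M\cap K$. We call $P$ an {\em
FSP-program} if every atom has a finite equation.

Suppose that $P$ is antimonotone. A set $U$ is a {\em support} of $p$ if
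$p\in\GL_P(\at\setminus U)$. A set $M$ {\em blocks} $p$ if $p\notin\GL_P(M)$,
that is, if $M$ meets every support of $p$. For supports and blocking sets,
``minimal'' refers to inclusion.

\begin{proposition}\label{p.fin}
Let $P$ be a finite-domain program and $p$ an atom.
\begin{enumerate}
\item[(i)] The atom $p$ has a finite equation if and only if there are finite
schemes $S_1,\ldots,S_k$ $(k\ge0)$ with conclusion $p$ such that
$\phi_S\models\phi_{S_1}\lor\cdots\lor\phi_{S_k}$ for every scheme $S$ with
conclusion $p$.
\item[(ii)] Suppose that $P$ is also antimonotone. Then every support of $p$
includes a finite one, and $p$ has a finite equation if and only if it has
finitely many minimal supports.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The class $\{M:p\in\GL_P(M)\}$ is the union of the clopen classes defined
by the formulas $\phi_S$, for finite $S$ with conclusion $p$. If a finite
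formula defines this class, it is compact, so finitely many of those classes
cover it. The converse is immediate.

(ii) Let $U$ be a support. Take a finite scheme for $p$ admitted by
$\at\setminus U$, and let $W$ be the union of the domains of its guards. Then
$U\cap W$ is a finite support. Hence minimal supports are finite, and
$p\in\GL_P(M)$ if and only if $M$ misses one of them. If there are finitely
many, this is a finite formula. Conversely, if the truth of $p\in\GL_P(M)$
depends only on $M\cap K$, then $U\cap K$ is a support whenever $U$ is. All
minimal supports are then subsets of $K$.
\end{proof}

For a normal program, our minimal supports are the inclusion-minimal supports
of proof schemes used in \cite{mr09}. By (ii), the two definitions of an
FSP-program agree on normal programs.

\section{Sequential continuity and finite equations}\label{cont}

In this section we prove the general criterion and discuss its hypotheses. On
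an uncountable set of atoms, sequences do not determine the topology, so
compactness alone will not give the result.

\subsection{Two-valued functions}

We start with a set of atoms of the size of the continuum, to which the general
case will be reduced.

\begin{proposition}\label{p.cont}
If $f:\pw([0,1])\to\{0,1\}$ is sequentially continuous, then there is a finite
set $K$ such that $f(X)=f(X\cap K)$ for all $X$.
\end{proposition}
\begin{proof}
For $X\subseteq[0,1]$, let $[X]$ be the family of all $Y$ for which $X\sd Y$ is
countable. Put
\[
K_X=\{t:\ f(Y)\ne f(Y\sd\{t\})\mbox{ for some }Y\in[X]\}.
\]
We claim that $K_X$ is finite. Otherwise take distinct $t_n\in K_X$ with
witnesses $Y_n$. All the $Y_n$ agree with $X$ outside one countable set, so a
subsequence of them converges. Along this subsequence $Y_n\sd\{t_n\}$ has the
same limit, which contradicts sequential continuity. Moreover,
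\begin{equation}\label{loc}
\mbox{if $Y,Z\in[X]$ and $Y\cap K_X=Z\cap K_X$, then $f(Y)=f(Z)$.}
\end{equation}
Indeed, change $Y$ at the points of $Y\sd Z$ one at a time. No step changes the
value of $f$, and the resulting sets converge to $Z$.

Now fix a finite set $E$. By (\ref{loc}), the value $f((X\setminus C)\cup E)$
is the same for all countable $C\supseteq K_X$. Call it $h_E(X)$. If
$X_n\to X$, the single set $C=K_X\cup\bigcup_nK_{X_n}$ serves for $X$ and for
all the $X_n$. Hence $h_E$ is sequentially continuous. Since
$K_{X\sd\{t\}}=K_X$, the choice $C=K_X\cup\{t\}$ gives
$h_E(X\sd\{t\})=h_E(X)$.

If $t_n\to t$ in $[0,1]$, then $(X\cap[0,t_n))\setminus\{t\}\to X\cap[0,t)$.
By the two properties just established, $t\mapsto h_E(X\cap[0,t))$ is a
continuous map from $[0,1]$ to $\{0,1\}$. It is therefore constant, and
\[
h_E(X)=h_E(X\cap[0,1))=h_E(\emptyset)=f(E).
\]

Finally, given $X$, let $C=K_X\cup K_\emptyset$ and $E=X\cap C$. Then
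$(X\setminus C)\cup E=X$, so $f(X)=h_E(X)=f(E)$. By (\ref{loc}) applied to
$[\emptyset]$, we have $f(E)=f(X\cap K_\emptyset)$. Thus $K=K_\emptyset$ works.
\end{proof}

\begin{proposition}\label{p.ult}
A function $f:\pw(\at)\to\{0,1\}$ is sequentially continuous if and only if
there are countably complete ultrafilters $\mathcal{F}_1,\ldots,\mathcal{F}_k$
$(k\ge0)$ on $\at$ such that $f(X)$ depends only on
$\{i:X\in\mathcal{F}_i\}$.
\end{proposition}
\begin{proof}
If $X_n\to X$, the sets $\bigcup_{m\ge n}(X_m\sd X)$ decrease to $\emptyset$.
They are therefore eventually outside any given countably complete ultrafilter.
This proves sufficiency.

For necessity, call $A$ {\em null} if $f(X)=f(Y)$ whenever
$X\sd Y\subseteq A$. Subsets of null sets are null. So is a countable union of
null sets, since we can change $X$ into $Y$ on one of them at a time and pass
to the limit.

Suppose that $A_0,A_1,\ldots$ are pairwise disjoint and not null. Choose $X_n$
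and $Y_n$ with $X_n\sd Y_n\subseteq A_n$ and $f(X_n)\ne f(Y_n)$. There are at
most continuum many patterns of membership in these sets. So there is a map
$\pi:\at\to[0,1]$ such that every $X_n$ and every $Y_n$ is a union of fibers of
$\pi$. The function $g(Z)=f(\pi^{-1}(Z))$ is sequentially continuous. By
Proposition \ref{p.cont} it depends only on a finite set $K$. The sets
$\pi(X_n)\sd\pi(Y_n)$ are pairwise disjoint, so one of them misses $K$. For
that $n$,
\[
f(X_n)=g(\pi(X_n))=g(\pi(Y_n))=f(Y_n),
\]
a contradiction.

An infinite Boolean algebra contains an infinite sequence of pairwise disjoint
nonzero elements. In a quotient of $\pw(\at)$, such a sequence has pairwise
disjoint representatives. Hence the quotient of $\pw(\at)$ by the null sets is
finite. Let $D_1,\ldots,D_k$ represent its minimal nonzero elements, and put
$\mathcal{F}_i=\{X:D_i\setminus X\mbox{ is null}\}$. These are countably
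complete ultrafilters. If $X$ and $Y$ belong to the same ones among them, then
$X\sd Y$ is null and $f(X)=f(Y)$.
\end{proof}

\subsection{The criterion for the operator $\GL_P$}

Even for a small program, $\at$ may carry nonprincipal countably complete
ultrafilters, because neither the number of atoms nor the number of clauses is
bounded. The next proposition is what allows us to exclude them.

\begin{proposition}\label{p.small}
Let $P$ be a small program, $\mathcal{F}$ a nonprincipal countably complete
ultrafilter on $\at$, and $p\in\GL_P(M)$. Then there is a set of atoms
$W\notin\mathcal{F}$ such that $p\in\GL_P(M')$ whenever $M'\cap W=M\cap W$.
\end{proposition}
\begin{proof}
First, if $J$ is small and $W_j\notin\mathcal{F}$ for all $j\in J$, then
$\bigcup_{j\in J}W_j\notin\mathcal{F}$. For otherwise we could make the $W_j$
disjoint without changing their union, and
$\{J'\subseteq J:\bigcup_{j\in J'}W_j\in\mathcal{F}\}$ would be a nonprincipal
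countably complete ultrafilter on $J$. Taking singletons, we see in particular
that no small set belongs to $\mathcal{F}$.

Let $I$ be the set of atoms $q$ for which there is $W_q\notin\mathcal{F}$ such
that $q\in\GL_P(M')$ whenever $M'$ agrees with $M$ on $W_q$. It suffices to
prove $T_{P,M}(I)\subseteq I$. Let $q\lar B:G$ be a clause of $P$ with
$I\models B$ and $M\models G$. Put
\[
W=\dom(G)\cup\bigcup\{W_r:r\in I\cap\dom(B)\}.
\]
By the first paragraph, $W\notin\mathcal{F}$. If $M'$ agrees with $M$ on $W$,
then $M'\models G$ and $I\cap\dom(B)\subseteq\GL_P(M')$. As $B$ is monotone,
$\GL_P(M')\models B$, and so $q\in\GL_P(M')$. Thus $q\in I$.
\end{proof}

We come to the main result of this section. The theorem of Marek and Remmel is
the equivalence $(a)\Leftrightarrow(d)$ for normal $P$ and countable $\at$.

\begin{proposition}\label{p.main}
Let $P$ be a small program over an arbitrary set of atoms. The following are
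equivalent:
\begin{enumerate}
\item[$(a)$] $P$ is an FSP-program.
\item[$(b)$] $\GL_P$ is sequentially continuous.
\end{enumerate}
If $P$ is antimonotone, they are also equivalent to:
\begin{enumerate}
\item[$(c)$] $\GL_P$ is both upper-half and lower-half continuous.
\end{enumerate}
If $P$ is antimonotone and finite-domain, they are also equivalent to each of:
\begin{enumerate}
\item[$(d)$] $\GL_P$ is upper-half continuous.
\item[$(e)$] No atom has an infinite minimal blocking set.
\end{enumerate}
\end{proposition}
\begin{proof}
The implications $(a)\Rightarrow(b)\Rightarrow(c)\Rightarrow(d)$ follow from
the definitions.

$(b)\Rightarrow(a)$. Fix $p$, and let $f(M)$ be the truth value of
$p\in\GL_P(M)$. Take $\mathcal{F}_1,\ldots,\mathcal{F}_k$ as in Proposition
\ref{p.ult}, with $k$ least. It is enough to show that they are all principal.
Suppose that $\mathcal{F}_1$ is not. Since $k$ is least, there are $X$ and $Y$
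with $f(X)=1$, $f(Y)=0$, and $X\sd Y\notin\mathcal{F}_i$ for all $i\ge2$. Apply
Proposition \ref{p.small} to $X$ and $\mathcal{F}_1$ to obtain $W$, and let
\[
Z=(X\cap W)\cup(Y\setminus W).
\]
Then $f(Z)=1$. But $Z\sd Y=W\cap(X\sd Y)$ belongs to none of the
$\mathcal{F}_i$, so $f(Z)=f(Y)=0$. This is a contradiction.

$(c)\Rightarrow(b)$. Let $M_n\to M$. The sets $L_n=\bigcap_{m\ge n}M_m$
increase to $M$, and the sets $H_n=\bigcup_{m\ge n}M_m$ decrease to $M$. We
have $\GL_P(H_n)\subseteq\GL_P(M_n)\subseteq\GL_P(L_n)$. By $(c)$ both outer
terms converge to $\GL_P(M)$, and hence so does the middle one.

$(d)\Rightarrow(c)$. Let $X_n$ decrease to $X$. If $p\in\GL_P(X)$, some finite
support of $p$ misses $X$, and therefore misses some $X_n$. Thus
$\GL_P(X)\subseteq\bigcup_n\GL_P(X_n)$. Antimonotonicity gives the reverse
inclusion.

$(d)\Rightarrow(e)$. Suppose that $Y$ is an infinite minimal set blocking $p$.
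Choose distinct $y_0,y_1,\ldots$ in $Y$. The sets
$X_n=Y\setminus\{y_m:m\ge n\}$ increase to $Y$ and none of them blocks $p$.
This violates (\ref{uhc}).

$(e)\Rightarrow(d)$. A set blocks $p$ if and only if it meets every finite
support of $p$. Hence the intersection of a nonempty chain of blocking sets is
a blocking set. By Zorn's lemma every blocking set includes a minimal one,
which is finite by $(e)$. So if an increasing union $\bigcup_nX_n$ blocks $p$,
then some $X_n$ does. Together with antimonotonicity this gives (\ref{uhc}).
\end{proof}

\subsection{Necessity of the hypotheses}

The restriction to small domains is the weakest possible restriction on their
size.

\begin{proposition}\label{p.meas}
Suppose that $D\subseteq\at$ is not small. Then there is an antimonotone
program consisting of one clause, with a trivial premise and a guard with
domain $D$, whose operator is sequentially continuous but which is not an
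FSP-program.
\end{proposition}
\begin{proof}
Let $\mathcal{F}$ be a nonprincipal countably complete ultrafilter on $D$. Take
the clause $p\lar\top:G$, where $M\models G$ means
$M\cap D\notin\mathcal{F}$. The operator is sequentially continuous by
Proposition \ref{p.ult}. The guard holds in all finite sets and fails in $D$,
so $p$ has no finite equation.
\end{proof}

Conditions $(d)$ and $(e)$ are already too weak for countably infinite domains.
The single clause $p\lar\neg a_0,\neg a_1,\neg a_2,\ldots$ satisfies both, and
$p$ has no finite equation. Example \ref{e.heads} will show that without
antimonotonicity, increasing and decreasing sequences together are not enough,
even for finite domains.

\section{Continuity along restricted classes of sequences}\label{restr}

Condition (\ref{uhc}) refers to all increasing sequences. We now ask what can
be concluded from fewer sequences. The results of this section apply, in
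particular, to the normal programs of \cite{mr09}.

\subsection{Sequences recursive in an oracle}

Here atoms are coded by natural numbers. A finite-domain program is {\em
recursively enumerable} (r.e.) if its set of clauses is, with constraints given
by finite tables. A finite normal predicate program is identified with the r.e.\
set of its ground instances. A {\em tree} is a set of finite binary strings
closed under initial segments. We write $\sqsubseteq$ for the initial segment
relation, and ``path'' means infinite path.

An oracle $Z$ is {\em PA over} $\emptyset'$ if every infinite
$\emptyset'$-recursive tree has a path recursive in $Z$. The oracle
$\emptyset'$ itself does not have this property. We use three standard facts.
For the first two, in relativized form, see \cite{js72,si77}; for the third see
\cite{ap90}.
\begin{enumerate}
\item[(F1)] There is an infinite $\emptyset'$-recursive tree all of whose paths
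are PA over $\emptyset'$.
\item[(F2)] Every infinite $\emptyset'$-recursive tree has a path $X$ with
$X'\le_T\emptyset''$.
\item[(F3)] Every r.e.\ relation on $N$ is defined, on the numerals
$\bar n=s^n(0)$, by a predicate in the least Herbrand model of a finite Horn
program whose only function symbols are $0$ and $s$.
\end{enumerate}

We say that $P$ {\em passes the $Z$-test} if (\ref{uhc}) holds for every
increasing sequence for which $\{(n,i):i\in X_n\}$ is recursive in $Z$. A {\em
witness} for $p$ is a set that blocks $p$ although none of its finite subsets
does. Every infinite minimal blocking set is a witness. For antimonotone $P$,
if (\ref{uhc}) fails, then $\bigcup_nX_n$ is a witness for some atom.

Both of our lower bounds come from the following construction. In it, $a_\rho$
(for binary strings $\rho$) and $b_n$ (for $n\in N$) denote distinct ground
atoms, effectively indexed.

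\begin{proposition}\label{p.code}
Let $T$ be an infinite $\emptyset'$-recursive tree. Let $R$ be an r.e.\ set of
pairs $(n,\tau)$, where $\tau$ is a binary string and $n<|\tau|$. For a path
$x$ of $T$, put
\[
Y_x=\{a_{x\res k}:k\ge1\}\cup
\{b_n:(n,\tau)\in R\mbox{ for some }\tau\sqsubseteq x\}.
\]
There is a finite normal predicate program with an atom $p$ such that:
\begin{enumerate}
\item[(i)] every atom other than $p$ has a finite equation;
\item[(ii)] each $Y_x$ is an infinite minimal set blocking $p$;
\item[(iii)] for every witness $X$ for $p$ there is a path $x$ of $T$ such that
$Y_x\subseteq X$, and $\rho\sqsubseteq x$ whenever $a_\rho\in X$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first replace $T$ by an r.e.\ tree. By the limit lemma, $T$ is the pointwise
limit of uniformly recursive sets $T_s$. Let
\[
\hat T=\{\tau:\ \mbox{for some $s\ge|\tau|$, every $\rho\sqsubseteq\tau$ is in
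$T_s$}\}.
\]
This is an r.e.\ tree that includes $T$. If $\rho\notin T$, then
$\rho\notin T_s$ for all large $s$, so $\rho$ has only finitely many extensions
in $\hat T$. Hence $T$ and $\hat T$ have the same paths.

For $\tau\in\hat T$, and in the second line for $(n,\tau)\in R$, define
\begin{align*}
U_\tau&=\{a_\rho:|\rho|\le|\tau|+1,\ \rho\not\sqsubseteq\tau\},\\
V_{n,\tau}&=\{b_n\}\cup\{a_\rho:|\rho|\le|\tau|,\ \rho\not\sqsubseteq\tau\}.
\end{align*}
These finite sets form an r.e.\ family $\mathcal{U}$. We build a program in
which $M$ blocks $p$ if and only if $M$ meets every member of $\mathcal{U}$.

Identify the atoms $a_\rho$ and $b_n$ effectively with the atoms $c(\bar i)$,
$i\in N$. Let $D_j$ be the finite set with canonical index $j$, so that
$D_0=\emptyset$. By (F3), take a finite Horn program in which $w(\bar j)$ holds
exactly when $\{c(\bar i):i\in D_j\}\in\mathcal{U}$, and
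$\mathit{step}(\bar j,\bar i,\bar k)$ holds exactly when $D_j=D_k\cup\{i\}$.
With $c$, $\mathit{ok}$ and $p$ new, add the clauses
\begin{align*}
\mathit{ok}(0)&\lar\\
\mathit{ok}(y)&\lar\mathit{step}(y,v,z),\ \mathit{ok}(z),\ \neg c(v)\\
p&\lar w(y),\ \mathit{ok}(y).
\end{align*}
The derivability of the atoms of the Horn program does not depend on $M$, and
no $c(\bar i)$ is derivable. The atom $\mathit{ok}(\bar j)$ is derivable exactly
when $M$ misses $\{c(\bar i):i\in D_j\}$. This gives (i) and the desired
description of the sets blocking $p$.

For (ii), note that $Y_x$ meets $U_\tau$ in $a_{x\res(|\tau|+1)}$. It meets
$V_{n,\tau}$ in $b_n$ if $\tau\sqsubseteq x$, and in $a_{x\res|\tau|}$
otherwise. So $Y_x$ blocks $p$. Now let $X$ be any set such that
$\rho\sqsubseteq x$ whenever $a_\rho\in X$. Then
\begin{equation}\label{priv}
X\cap U_{x\res k}\subseteq\{a_{x\res(k+1)}\},\qquad
X\cap V_{n,\tau}\subseteq\{b_n\}\quad\mbox{for }\tau\sqsubseteq x.
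\end{equation}
So if such an $X$ blocks $p$, it includes $Y_x$. In particular $Y_x$ is
minimal.

For (iii), write the witness $X$ as an increasing union of finite sets $X_m$.
For each $m$ choose a set $U_{\tau_m}$ or $V_{n,\tau_m}$ that misses $X_m$.
Since $X$ blocks $p$, each member of $\mathcal{U}$ is chosen only finitely
often. Only finitely many members are indexed by strings of any given length,
so $|\tau_m|\to\infty$. Passing to a subsequence, we may assume that the
$\tau_m$ converge to a path $x$ of $\hat T$. If $a_\rho\in X$, then for large
$m$ we have $a_\rho\in X_m$ and $|\rho|\le|\tau_m|$, which forces
$\rho\sqsubseteq\tau_m$. Hence $\rho\sqsubseteq x$. Now (\ref{priv}) gives
$Y_x\subseteq X$.
\end{proof}

We can now say exactly which oracles supply enough sequences.

\begin{proposition}\label{p.pa}
\begin{enumerate}
\item[(i)] Let $Z$ be PA over $\emptyset'$. An r.e.\ antimonotone finite-domain
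program is an FSP-program if and only if it passes the $Z$-test.
\item[(ii)] There is a finite normal predicate program which is not an
FSP-program, but which passes the $Z$-test for every $Z$ that is not PA over
$\emptyset'$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) An FSP-program passes every test. Suppose that $P$ is not an FSP-program.
By Proposition \ref{p.main}, some atom $p$ has a witness. By Proposition
\ref{p.gl}, the finite supports of $p$ form an r.e.\ family. Let $T^p$ consist
of the strings $\sigma$ such that
\begin{itemize}
\item some finite support of $p$ misses $\{i<|\sigma|:\sigma(i)=1\}$, and
\item no support of $p$ is included in $\{i<|\sigma|:\sigma(i)=0\}$.
\end{itemize}
This is a $\emptyset'$-recursive tree, and its paths are the characteristic
functions of the witnesses for $p$. It is therefore infinite, and some witness
$X$ is recursive in $Z$. The sequence $X_n=\{i\in X:i<n\}$ violates
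(\ref{uhc}).

(ii) Apply Proposition \ref{p.code} to the tree of (F1), with $R=\emptyset$.
The resulting program has an infinite minimal blocking set, so it is not an
FSP-program. Suppose that a sequence recursive in $Z$ violates (\ref{uhc}). Its
union $X$ is r.e.\ in $Z$. It is a witness for $p$, since the other atoms have
finite equations. By Proposition \ref{p.code}(iii), there is a path $x$ such
that the nonempty strings $\rho$ with $a_\rho\in X$ are exactly the nonempty
initial segments of $x$. Enumerating $X$ thus computes $x$. Hence $x\le_TZ$,
and $Z$ is PA over $\emptyset'$.
\end{proof}

Condition $(e)$ of Proposition \ref{p.main} has a different threshold.

\begin{proposition}\label{p.jump}
If an r.e.\ antimonotone finite-domain program is not an FSP-program, then some
atom has an infinite minimal blocking set recursive in $\emptyset''$. There is
a finite normal predicate program with exactly one infinite minimal blocking
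set, and this set computes $\emptyset''$.
\end{proposition}
\begin{proof}
Apply (F2) to the tree $T^p$ above to get a witness $X$ with
$X'\le_T\emptyset''$. Let $X_0=X$. Let $X_{n+1}=X_n\setminus\{n\}$ if this set
blocks $p$, and $X_{n+1}=X_n$ otherwise. Whether $X\setminus F$ blocks $p$ is a
$\Pi^0_1$ question relative to $X$, uniformly in the finite set $F$. So
$Y=\bigcap_nX_n$ is recursive in $X'$. It meets every finite support, and hence
blocks $p$. If $n\in Y$, then $X_n\setminus\{n\}$ does not block $p$, and
neither does $Y\setminus\{n\}$. Thus $Y$ is minimal. It is infinite because $X$
is a witness.

For the second claim, let $x$ be the characteristic function of $\emptyset'$
and $T$ the tree of its initial segments. Let $R$ consist of the pairs
$(n,\tau)$ such that $n<|\tau|$ and the $n$th oracle machine halts on input $n$
with oracle $\tau$, querying only numbers below $|\tau|$. By Proposition
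\ref{p.code}, $Y_x$ is the only infinite minimal blocking set of the resulting
program. Finally, $b_n\in Y_x$ if and only if $n\in\emptyset''$.
\end{proof}

\subsection{Sequences of stable models}

The finite support property is not determined by the stable models. For
instance, $\{p\lar\neg a_i:i\in N\}$ has the same stable models as
$\{p\lar\}$. To obtain a criterion that respects this equivalence, we describe
the stable model classes of normal FSP-programs. The correspondences with trees
in \cite{mnr92,cmr13} hold up to a recoding of the models, whereas we keep the
atoms and the models fixed. For the finite analogue, see \cite{ct99}.

\begin{proposition}\label{p.anti}
Let $\at$ be infinite. A family $\mathcal{A}\subseteq\pw(\at)$ is the class of
stable models of a normal FSP-program over $\at$ if and only if it is a closed
antichain.
\end{proposition}
\begin{proof}
The stable models of a normal FSP-program form an antichain and are the models
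of a set of finite formulas. So the condition is necessary.

Let $\mathcal{A}$ be a closed antichain. Call a pair $(E,F)$ of finite sets of
atoms {\em excluding} if no member of $\mathcal{A}$ includes $E$ and every
member of $\mathcal{A}$ meets $F$. Since $\at$ is infinite, we can assign
distinct atoms to the excluding pairs. For each atom $p$, start with
\[
\mathcal{K}_p=\{M\in\mathcal{A}:p\in M\},\qquad
\mathcal{L}_p=\{M\in\mathcal{A}:p\notin M\}.
\]
If $p$ is assigned to $(E,F)$, add the set $\at\setminus(F\cup\{p\})$ to
$\mathcal{K}_p$ and the set $E\cup\{p\}$ to $\mathcal{L}_p$. Both families are
compact.

No member of $\mathcal{L}_p$ is included in a member of $\mathcal{K}_p$. For
two of the original members this holds because $\mathcal{A}$ is an antichain.
For an original member and an added set it holds because $(E,F)$ is excluding.
For the two added sets it holds because only $E\cup\{p\}$ contains $p$.

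Let $X\in\mathcal{K}_p$. By the last paragraph, the open classes
$\{Y:a\in Y\}$ with $a\notin X$ cover $\mathcal{L}_p$. So there is a finite set
$U_X$ that misses $X$ and meets every member of $\mathcal{L}_p$. The open
classes $\{Y:Y\cap U_X=\emptyset\}$ in turn cover $\mathcal{K}_p$. Choose a
finite subcover, and put the corresponding clauses $p\lar\neg U_X$ into $Q$.
Doing this for all $p$, we obtain a normal FSP-program $Q$ such that
\begin{equation}\label{sep}
p\in\GL_Q(Y)\ \mbox{ for }Y\in\mathcal{K}_p,\qquad
p\notin\GL_Q(Y)\ \mbox{ for }Y\in\mathcal{L}_p.
\end{equation}
In particular, every member of $\mathcal{A}$ is a stable model of $Q$.

Suppose that $Q$ has a stable model $X\notin\mathcal{A}$. Then $X$ is
incomparable with every member of $\mathcal{A}$. So each member omits an atom
of $X$ and contains an atom outside $X$. By compactness of $\mathcal{A}$, there
is an excluding pair $(E,F)$ with $E\subseteq X$ and $F\cap X=\emptyset$. Let
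$p$ be the atom assigned to it. We use (\ref{sep}) and antimonotonicity. If
$p\in X$, then $X\supseteq E\cup\{p\}$, so $p\notin\GL_Q(X)$. If $p\notin X$,
then $X\subseteq\at\setminus(F\cup\{p\})$, so $p\in\GL_Q(X)$. Both cases
contradict $\GL_Q(X)=X$.
\end{proof}

\begin{proposition}\label{p.stab}
Let $\at$ be countably infinite and let $P$ be an antimonotone program. The
following are equivalent:
\begin{enumerate}
\item[$(a)$] Some normal FSP-program over $\at$ has the same stable models as
$P$.
\item[$(b)$] $\GL_P(M_n)\to\GL_P(M)$ whenever $M_n\to M$ and every $M_n$ is a
stable model of $P$.
\item[$(c)$] The stable models of $P$ are the models of some set of finite
propositional formulas.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\GL_P(M_n)=M_n$, condition $(b)$ says that the limit of a sequence of
stable models is stable. As $\pw(\at)$ is metrizable, this means that the
stable models form a closed class, which is $(c)$. They always form an
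antichain, so $(c)\Leftrightarrow(a)$ by Proposition \ref{p.anti}.
\end{proof}

\section{Applications to $\cc$-programs}\label{extCC}

A cardinality constraint $lXu$, with $X$ finite, holds in $M$ when
$l\le|M\cap X|\le u$; a vacuous bound is omitted \cite{sns02}. A {\em normal
$\cc$-program} consists of clauses $p\lar l_1X_1u_1,\ldots,l_mX_mu_m$. We read
such a clause as having premise $\bigwedge_il_iX_i$ and guard
$\bigwedge_iX_iu_i$. The program is then antimonotone and finite-domain, and
$\GL_P$ is the operator called $\mathit{CCGL}_P$ in \cite{mr09}.

\begin{proposition}\label{p.cc}
For a normal $\cc$-program $P$ over any set of atoms, the following are
equivalent:
\begin{enumerate}
\item[$(a)$] $\GL_P$ is upper-half continuous.
\item[$(b)$] In each defining equation, the right-hand side is equivalent to
the disjunction of finitely many of its disjuncts $\phi_S$ with $S$ finite.
\item[$(c)$] Each atom has finitely many minimal supports, in the sense of
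Section \ref{schemes}.
\end{enumerate}
\end{proposition}
\begin{proof}
Combine Propositions \ref{p.fin} and \ref{p.main}.
\end{proof}

The same proof covers bodies with arbitrary finite convex constraints
\cite{lt06}, since each of these is the conjunction of a monotone and an
antimonotone constraint.

Marek and Remmel use a different finiteness condition. They compare schemes by
putting $S\preceq S'$ when $\phi_{S'}\models\phi_S$. They then require that,
for each conclusion, only finitely many sets of upper-bound constraints arise
from $\preceq$-minimal schemes. Their Proposition 5.6 in \cite{mr09} asserts
that this implies upper-half continuity. Its proof assumes that every scheme
lies above a $\preceq$-minimal one. This can fail, and so can the assertion.

\begin{example}\label{e.suff}
{\rm
Let $P$ consist of the clauses $p\lar\{a_0,\ldots,a_n\}\,n$ for $n\in N$. The
$n$th guard is equivalent to $\psi_n=\neg a_0\lor\cdots\lor\neg a_n$. Every
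$\phi_S$ is equivalent to some $\psi_n$, and $\psi_{n+1}$ is strictly weaker
than $\psi_n$. So no scheme is $\preceq$-minimal, and the condition of
\cite{mr09} holds. But $\{a_n:n\in N\}$ blocks $p$ while none of its finite
subsets does. Thus (\ref{uhc}) fails. $\hfill\Box$
}
\end{example}

The converse fails too, even when every scheme lies above a minimal one.

\begin{example}\label{e.nec}
{\rm
Let $P$ consist of the clauses
\[
p\lar\{a\}0,\qquad p\lar\{b\}0,\qquad
p\lar\{a,b\}1,\ \{c_i\}0\quad(i\in N).
\]
The defining equation of $p$ is equivalent to
$p\Leftrightarrow(\neg a\lor\neg b)$, so $\GL_P$ is upper-half continuous. No
guard of $P$ entails the guard of another clause. Hence every scheme of length
one is $\preceq$-minimal, and infinitely many of these are pairwise
inequivalent. $\hfill\Box$
}
\end{example}

Finally, we allow constraints in heads. In the reduct of \cite{sns02}, a clause
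with head $lXu$ may derive any atom of $X\cap M$. In our notation it
contributes, for each $q\in X$, a clause with head $q$ whose guard has the
additional conjunct $q$. The stable models in the sense of \cite{sns02} are the
fixed points of the resulting operator that also satisfy the original clauses.
The program is still finite-domain. By Propositions \ref{p.fin}(i) and
\ref{p.main}, condition $(b)$ of Proposition \ref{p.cc} is therefore equivalent
to sequential continuity of $\GL_P$. Here monotone sequences no longer suffice.

\begin{example}\label{e.heads}
{\rm
Let $\at=\{p\}\cup\{a_n,b_n:n\in N\}$. For each $n$, let $P$ contain the choice
clause $0\{a_n,b_n\}2\lar$ and the clause
\[
p\lar b_0,\neg a_0,\ldots,b_{n-1},\neg a_{n-1},\ a_n,\neg b_n.
\]
Then $\GL_P(M)$ agrees with $M$ on all $a_n$ and $b_n$. It contains $p$ exactly
when there is a first $n$ with $M\cap\{a_n,b_n\}\ne\{b_n\}$ and this
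intersection is $\{a_n\}$.

Put $M^*=\{b_n:n\in N\}$. If $M\setminus\{p\}\ne M^*$, the derivability of $p$
is constant on a neighborhood of $M$. If $M\setminus\{p\}=M^*$, then $p$ is
derivable for no subset and no superset of $M$. So $\GL_P$ preserves the limits
of all increasing and all decreasing sequences. However, $p$ is derivable for
each of the sets $\{p,a_n\}\cup(M^*\setminus\{b_n\})$ and not for their limit
$\{p\}\cup M^*$. Thus $P$ is not an FSP-program. $\hfill\Box$
}
\end{example}

\section{Conclusions}\label{concl}

Sequential continuity of the Gelfond-Lifschitz operator characterizes finite
defining equations over any set of atoms, as long as the constraints have small
domains. For r.e.\ antimonotone finite-domain programs we have determined
exactly which oracles are strong enough to detect a failure of upper-half
continuity. Proposition \ref{p.anti} applies also to disjunctive programs,
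whose stable models form an antichain, but it uses only their class of models.
It would be useful to have a criterion for disjunctive programs stated directly
in terms of the map that sends $M$ to the minimal models of the reduct.

\end{document}
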